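# Pairing of Hidden Units in Large Soft-Committee Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A soft-committee machine with error-function units and normalized weights learns an orthonormal teacher of equal size from Gaussian inputs. For a large number of hidden units, small compared with the input dimension, the entropy at given generalization error and the high temperature free energy are determined without any ansatz for the overlaps. In the high temperature limit, students which are constrained to remain unspecialized undergo a first order transition of their own. Their hidden units form antiparallel pairs, at exactly the training set size at which unconstrained students specialize, and their error then decreases towards half the known plateau value. At fixed error just below the plateau, paired and unpaired units coexist. In both cases site symmetry is broken. The proofs rest on a new, sharp inequality for entrywise powers of a correlation matrix.

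&nbsp;

The statistical physics of learning describes a large network by the overlaps of its weight vectors. With $K$ hidden units there are of order $K^2$ overlaps, and it is customary to reduce them to a few by assuming *site symmetry*, the equivalence of all hidden units. For sigmoidal soft-committee machines this ansatz predicts an unspecialized plateau, followed by a first order transition to specialized students. The transition was found in the annealed approximation [1], at high temperature [2], and in the replica treatment of Ahr, Biehl and Urbanczik [3].

Local stability of the site symmetric minima has been checked numerically at high temperature [4], and the ansatz remains in use [5]. The rigorous theory of Bayes-optimal learning [6] also invokes it when its variational formula is evaluated at large $K$. According to [3], unspecialized students have the generalization error $1/3-1/\pi$ whatever the temperature and the number of examples per weight. The only transition found within that phase leaves this error unchanged.

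In this paper we ask what a student does when it is denied specialization but is otherwise free. It turns out that its hidden units specialize on each other. That opposite units with an odd activation function cancel is a classical observation [7]. The problem is to decide when such pairs are worth their entropy, and to exclude all larger clusters. We solve it at high temperature by optimizing over all overlap matrices. The same argument yields the volume of students with a given error, the central quantity of [8]. At finite temperature we obtain a comparison of quenched free energies.

We consider the model of [3]. Student and teacher compute

$$\sigma(\xi)=\frac1{\sqrt K}\sum_{i=1}^K g\Big(\frac{J_i\cdot\xi}{\sqrt N}\Big),\qquad \tau(\xi)=\frac1{\sqrt K}\sum_{j=1}^K g\Big(\frac{B_j\cdot\xi}{\sqrt N}\Big),$$

where $g(x)=\mathrm{erf}(x/\sqrt2)$, $J_i^2=N$ and $B_j\cdot B_k=N\delta_{jk}$. Inputs are standard Gaussian vectors in $\mathbb R^N$. The error on an input is $\epsilon=\frac12(\sigma-\tau)^2$, and its mean is the generalization error $\epsilon_g$. For $P=\alpha NK$ independent examples the partition function is

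$$Z=\int d\mu(J)\,\exp\Big[-\beta\sum_{\nu=1}^P\epsilon(J,\xi^\nu)\Big],$$

with $\mu$ the uniform probability measure on the spheres. Brackets $\langle\cdots\rangle$ denote averages over inputs.

Since $g$ is odd, $\sigma-\tau$ is the output of one committee with the $2K$ weight vectors $J_i$ and $-B_j$. Its overlap matrix is

$$C=\begin{pmatrix}Q&-R\\-R^\top&I\end{pmatrix},\qquad Q_{ij}=\frac{J_i\cdot J_j}N,\quad R_{ij}=\frac{J_i\cdot B_j}N .$$

The formula of Saad and Solla [9] then reads

$$\epsilon_g=\frac1{2\pi K}\sum_{i,j}C_{ij}+\frac1{2K}\sum_{i,j}f(C_{ij}),\qquad f(t)=\frac2\pi\Big(\arcsin\frac t2-\frac t2\Big)=\sum_{p=3,5,\dots}f_p\,t^p. \tag{1}$$

The first term is nonnegative, all $f_p$ are positive, and $\epsilon_0=f(1)=1/3-1/\pi\approx0.0150$ is the plateau value. Under $\mu$ the overlaps have a density proportional to $(\det C)^{(N-2K-1)/2}$, see the Appendix of [3]. The entropy per weight is therefore $s=(2K)^{-1}\ln\det C$.

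We call a student *unspecialized* if all $|R_{ij}|\le r_K$, where $r_K$ is any sequence with $r_K\to0$ and $Kr_K\to\infty$. Nothing is assumed about $Q$. Two classes will be treated together, with $Z$ restricted to the class in question:

- all students, for which we set $\kappa=1$ and $G=C$;
- unspecialized students, for which we set $\kappa=1/2$ and $G=Q$.

In both cases $G$ has size $n=2\kappa K$. We always take $N\to\infty$ first and $K\to\infty$ last. In the *high temperature limit* we let $\beta\to0$ in between, at fixed $\lambda=\alpha\beta>0$. Inner limits may be read as upper or as lower limits, with the same result.

The results are expressed through

$$\phi_\lambda(c)=\lambda f(c)+\tfrac12\ln(1-c^2),\qquad \psi(\lambda)=\max_{0\le c<1}\phi_\lambda(c).$$

The derivative $\phi_\lambda'(c)$ has the sign of $\lambda k(c)-1$, where $k(c)=(1-c^2)f'(c)/c$. The function $k$ vanishes at $0$ and $1$, and it is strictly concave because the coefficients $pf_p$ decrease. Hence $\phi_\lambda$ has at most one local maximum in $(0,1)$. Define

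$$\lambda_c=\min_{0<c<1}\frac{-\ln(1-c^2)}{2f(c)}\approx69.09,$$

with the minimum attained at $c_*\approx0.755$. The maximizer of $\phi_\lambda$ is $0$ for $\lambda<\lambda_c$, and at $\lambda_c$ the maximizers are $0$ and $c_*$. For $\lambda>\lambda_c$ there is a unique maximizer $c_\lambda$, which increases continuously from $c_*$ to $1$. The value $\lambda_c$ is the specialization threshold found in [2] under site symmetry.

Our main tool is the following inequality, proved in the Appendix.

**Theorem 1.** *Let $G$ be a real positive definite $n\times n$ matrix with unit diagonal. There are numbers $\gamma_1,\dots,\gamma_n\in[0,1)$ with*

$$\prod_i(1-\gamma_i^2)=(\det G)^2$$

*such that, for every integer $p\ge2$, the matrix $H_p$ with diagonal entries $\gamma_i^p$ and off-diagonal entries $G_{ij}^p$ is positive semidefinite.*

In particular, $\sum_{i\ne j}G_{ij}^p\ge-\sum_i\gamma_i^p$. A *pairing matrix* has unit diagonal, the entry $-c$ on $\ell$ disjoint pairs of indices, and zeros elsewhere. Such a matrix gives equality for all odd $p$, with $\gamma_i=c$ on paired indices and $\gamma_i=0$ on the others.

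The case $p=2$ follows from a rescaling due to Mostow [10] and an inequality of Ando [11]. The new point is $p=3$. The lower bounds for entrywise products in [12] are of a different kind, being of rank one and independent of the determinant.

**Theorem 2.** *For either class of students:*

*(a) In the high temperature limit, $\langle\ln Z\rangle/(NK)\to-\lambda\epsilon_0+\kappa\,\psi(\lambda)$.*

*(b) Let $0<y<\epsilon_0$, and let $\Omega$ be the set of students in the class with $\epsilon_g\le\epsilon_0-\kappa y$. Then $\ln\mu(\Omega)/(NK)\to\kappa\,\Sigma(y)$, where*

$$\Sigma(y)=\begin{cases}-\lambda_c\,y,& y\le f(c_*),\\[2pt] \frac12\ln(1-c^2)\ \text{ with } f(c)=y,& y\ge f(c_*).\end{cases}$$

To describe typical students, fix a tolerance $\delta>0$. We say that a student has *type* $(x,c)$ if $|\epsilon_g-\epsilon_0+xf(c)|\le\delta$ and $G$ lies within trace-norm distance $\delta K$ of a pairing matrix with parameter $c$ and $|\ell/K-x|\le\delta$. No pair may consist of two teacher units.

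**Theorem 3.** *For either class and every $\delta>0$, the following statements hold with probability tending to one.*

*(a) In the high temperature limit, a student drawn from the Gibbs distribution has type $(0,0)$ if $\lambda<\lambda_c$, and type $(\kappa,c_\lambda)$ if $\lambda>\lambda_c$.*

*(b) A student drawn uniformly from $\Omega$ has type $(\kappa y/f(c_*),\,c_*)$ if $y\le f(c_*)$, and type $(\kappa,f^{-1}(y))$ otherwise.*

We begin the proof of these two theorems with the upper bounds. Theorem 1 gives

$$D_\lambda(G):=n\psi(\lambda)+\lambda\sum_{i\neq j}f(G_{ij})-\ln\det G=\sum_i\big[\psi(\lambda)-\phi_\lambda(\gamma_i)\big]+\lambda\sum_pf_p\sum_{i,j}(H_p)_{ij}\ \ge0. \tag{2}$$

We also have $|f(t)|\le\epsilon_0|t|^3$, $\sum_jR_{ij}^2\le1$ and $\det C\le\det Q$. Together with (1), these show that in both classes

$$\epsilon_g\ge\epsilon_0+\frac1{2K}\sum_{i\ne j}f(G_{ij})-\epsilon_0r_K,\qquad s\le\frac1{2K}\ln\det G. \tag{3}$$

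Consequently

$$s-\lambda\epsilon_g\le-\lambda\epsilon_0+\kappa\psi(\lambda)-\frac{D_\lambda(G)}{2K}+\lambda\epsilon_0r_K. \tag{4}$$

Since $0\le\epsilon\le2K$, we have $\langle e^{-\beta\epsilon}\rangle\le\exp(-\beta\epsilon_g+2\beta^2K^2)$. For the contribution $Z'$ of any set of overlap matrices, Laplace's method thus yields

$$\limsup_{N\to\infty}\frac{\ln\langle Z'\rangle}{NK}\le\sup\,(s-\lambda\epsilon_g)+2\lambda\beta K^2, \tag{5}$$

with the supremum taken over that set. As $\langle\ln Z\rangle\le\ln\langle Z\rangle$, the upper bound of Theorem 2(a) follows. On $\Omega$, inequality (4) gives $s\le\kappa[\psi(\lambda)-\lambda y]+o(1)$. We choose $\lambda=\lambda_c$ if $y\le f(c_*)$, and otherwise the $\lambda$ with $f(c_\lambda)=y$. This is the upper bound of Theorem 2(b).

For the lower bounds we construct trial states. Fix $0\le x\le\kappa$ and $0\le c<1$. Choose unit vectors $w_1,\dots,w_{2K}$, with $w_{K+j}=-B_j/\sqrt N$, whose overlaps form a pairing matrix with $\lfloor xK\rfloor$ pairs. For $\kappa=1$ each pair joins a student unit to a teacher unit. For $\kappa=1/2$ it joins two student units.

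It remains to remove the first term of (1). The sum $d=\sum_{i\le2K}w_i$ satisfies $|w_i\cdot d|\le1$ and $d^2\le2K$. Subtract $(1-1/K)\,d/K$ from each student vector. The sum becomes $d/K$, the Gram determinant is multiplied by $K^{-2}$, and each overlap changes by $O(1/K)$. Restoring the norms requires factors $1+O(1/K)$, which change the sum and $\ln\det C$ by $O(1)$. Since $f(t)=O(t^3)$, the resulting student has

$$\epsilon_g=\epsilon_0-xf(c)+O(1/K),\qquad s=\frac x2\ln(1-c^2)+O\Big(\frac{\ln K}K\Big). \tag{6}$$

For $\kappa=1/2$ it has $R_{ij}=O(1/K)$ and is unspecialized. Theorem 2(b) follows by taking the $(x,c)$ listed in Theorem 3(b) for a slightly larger $y$, because $\Sigma$ is continuous.

Now let $O$ be the set of students whose overlaps lie in a small neighbourhood of a trial state. Let $\bar\epsilon(\xi)$ be the average of $\epsilon$ over $O$. Jensen's inequality gives

$$\ln Z\ge\ln\mu(O)-\beta\sum_\nu\bar\epsilon(\xi^\nu). \tag{7}$$

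The summands are independent and bounded. Take $x=\kappa$ and let $c$ maximize $\phi_\lambda$. Then (7) proves the lower bound of Theorem 2(a), in the mean and in probability, and in fact at every $\beta$.

For Theorem 3, consider a sequence of students, with $K\to\infty$, along which $s-\lambda\epsilon_g$ in case (a), or $s$ in case (b), tends to the value given by Theorem 2. All inequalities used above are then asymptotically tight. Thus $D_\lambda(G)=o(n)$ and

$$\epsilon_g=\epsilon_0-\frac1{2K}\sum_if(\gamma_i)+o(1).$$

In case (b), also $\epsilon_g\to\epsilon_0-\kappa y$. By (2), all but $o(n)$ of the $\gamma_i$ approach maximizers of $\phi_\lambda$. These relations fix the number of $\gamma_i$ near the positive maximizer at $2xK+o(K)$, with $x$ as stated. The Lemma in the Appendix then shows that the students eventually have the stated type.

Hence, for large $K$, students of any other type miss the optimal exponent by a fixed amount. This proves Theorem 3(b). Part (a) follows from (5), Markov's inequality and (7). ∎

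For the class of all students, the theorems show that the high temperature solution of [2] is the global optimum at large $K$. Above $\lambda_c$ almost all of the $2K$ vectors are paired. Teacher units cannot pair with each other, so almost every student unit has overlap close to $c_\lambda$ with a teacher unit of its own.

For unspecialized students the site symmetric answer fails above $\lambda_c$. They form $K/2$ pairs with $J_i\cdot J_j/N\approx-c_\lambda$, and

$$\epsilon_g\to\epsilon_0-\tfrac12f(c_\lambda).$$

Their learning curve lies exactly midway between the plateau and the specialized curve. It jumps from $0.0150$ to $0.0120$ at $\lambda_c$ and tends to $\epsilon_0/2$ as $\lambda\to\infty$. This limit is the large-$K$ plateau of on-line learning [9], where the norms are free and the student suppresses its nonlinearity by shrinking. A normalized student achieves the same by pairing.

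The two thresholds coincide because both kinds of pair gain the same energy and cost the same entropy. A student–student pair uses up two student units, which explains the factor $1/2$.

At fixed error the ansatz fails even for the class of all students. In the range $0.0089\approx\epsilon_0-f(c_*)<\epsilon_g<\epsilon_0$ the entropy is linear. A typical student lowers its error by increasing the number of pairs, all at the same overlap $c_*$. Such a student is far from every site symmetric one. Indeed, its pairing matrix has three distinct eigenvalues of multiplicity proportional to $K$, whereas a site symmetric $C$ has at most two. Eliminating the temperature from the site symmetric saddle points, as in [3], therefore misses the dominant states of this ensemble.

Pairing also matters at finite temperature. Fix $\alpha$, $\beta$ and a constant $A$. Let $Z_u$ be the partition function of all unspecialized students. Let $Z_0$ be that of the students for which all off-diagonal entries of $C$ are at most $A/K$ in modulus. For $A\ge2$ this set contains the unspecialized solutions of [3], whatever the correlations between replicas. We claim that

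$$\liminf_{K\to\infty}\liminf_{N\to\infty}\frac{\langle\ln Z_u\rangle-\langle\ln Z_0\rangle}{NK}\ \ge\ \frac12\psi(\alpha\beta)-\frac\alpha2\big[2\beta\epsilon_0-\ln(1+2\beta\epsilon_0)\big]. \tag{8}$$

The required lower bound on $Z_u$ is (7). For $Z_0$ we use Theorem 2.2 of [13]. It states that a smooth function $W$ of a centred Gaussian vector with covariance $C$ is within total variation distance

$$2\sqrt5\,\|C\|^{3/2}\,\langle|\nabla W|^4\rangle^{1/4}\,\langle\|\nabla^2W\|^4\rangle^{1/4}\big/\operatorname{Var}W$$

of the Gaussian with the same mean and variance. Here matrix norms are operator norms.

Take $W=\sigma-\tau$ as a function of the $2K$ local fields. Then $\|C\|\le1+2A$, the gradient is $O(1)$, and the Hessian is $O(K^{-1/2})$. By (1), $\operatorname{Var}W=2\epsilon_g\ge2\epsilon_0-o(1)$. Hence $\langle e^{-\beta\epsilon}\rangle\le(1+2\beta\epsilon_0)^{-1/2}+o(1)$ uniformly on the set, and $\langle\ln Z_0\rangle\le\ln\langle Z_0\rangle$ gives (8).

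The right-hand side of (8) is positive for $\beta=10$, $\alpha\ge13$ and for $\beta=5$, $\alpha\ge19$. This is seen by inserting $c=0.9$ and $c=0.85$ in $\phi_\lambda$. At these temperatures the transition within the unspecialized phase was located in [3] at $\alpha\approx139$ and $\alpha\approx489$. Paired students thus have the lower free energy long before that transition. There is no conflict with the local stability of the plateau found in [3], since paired states lie at a finite distance from it.

In summary, the entropy and the high temperature free energy of large soft-committee machines are those of independent single units and pairs. Specialization is the pairing of student with teacher units. If it is forbidden, the student units pair among themselves at the same threshold and obtain half the benefit.

Three questions remain open. The exact free energy at finite temperature is not determined by (8). In the coexistence range, our leading order analysis does not fix the proportions of the two kinds of pair. Finally, the results concern equilibrium, and they do not say whether gradient descent finds paired states.

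## Appendix

We prove Theorem 1 and then describe its near-equality cases. The entrywise product is written $\circ$, and $\succeq$ is the positive semidefinite order. By Schur's theorem, entrywise products of positive semidefinite matrices are positive semidefinite.

We first rescale $G$, which is a special case of Mostow's decomposition [10]. For a real diagonal matrix $T$, put $X=e^{T/2}Ge^{T/2}$. Each $X_{ii}=e^{T_{ii}}$ lies between the extreme eigenvalues of $X$, so $\mathrm{Tr}(\ln X)^2\ge\max_iT_{ii}^2$. This trace therefore attains its minimum over $T$. Its derivative with respect to $T_{ii}$ is $2(\ln X)_{ii}$. Hence, at the minimum, $L=\ln X$ has zero diagonal.

For a function $F$, the entry $F(L)_{ii}$ is an average $\mathbb E_iF(a)$ over the eigenvalues $a$ of $L$, and $\mathbb E_ia=0$. By Jensen's inequality $m_i:=X_{ii}=\mathbb E_ie^a\ge1$. Define $\theta_i\ge0$ and $\gamma_i$ by

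$$m_i=\cosh\theta_i,\qquad\gamma_i=\tanh\theta_i .$$

We have $G_{ij}=X_{ij}/\sqrt{m_im_j}$ and $\det X=1$. Thus $\prod_i(1-\gamma_i^2)=\prod_im_i^{-2}=(\det G)^2$.

Scalar inequalities carry over to matrices as follows:

$$\sum_rF_r(a)\tilde F_r(a')\ge0\ \text{ for all }a,a'\quad\Longrightarrow\quad\sum_rF_r(L)\circ\tilde F_r(L)\succeq0. \tag{9}$$

Indeed, if $e_k$ are orthonormal eigenvectors of $L$, the matrix on the right is a nonnegative combination of the matrices $(e_k\circ e_l)(e_k\circ e_l)^\top$.

Let $b(z)=e^z-1-z$. Applying (9) to $b(a+a')\ge0$, and using $L\circ I=0$, gives $X\circ X\succeq I$. After rescaling, this is $H_2\succeq0$.

For the cube we split the exponential as

$$e^a=u(a)+2v(a),\qquad u(a)=e^{-|a|},\quad v(a)=\max(\sinh a,0),$$

and use the stronger inequality

$$b(a+a')\ge\tfrac12\big[u(a)-u(a')\big]^2+\tfrac43v(a)v(a'). \tag{10}$$

To verify it, suppose first that $a,a'\ge0$. Then

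$$b(a+a')\ge\cosh(a+a')-1=2\sinh a\sinh a'+\cosh(a-a')-1\ge2v(a)v(a')+\tfrac12(a-a')^2,$$

and $|u(a)-u(a')|\le|a-a'|$. In all other cases $v(a)v(a')=0$. With $z=|a+a'|\ge\big||a|-|a'|\big|$ we then have $|u(a)-u(a')|\le1-e^{-z}$, while $b(a+a')\ge b(-z)\ge\frac12(1-e^{-z})^2$. This proves (10).

Put $U=u(L)$ and $V=v(L)$, so that $X=U+2V$, $0\preceq U\preceq I$ and $V\succeq0$. Write $u_i=U_{ii}$, $v_i=V_{ii}$ and $\omega_i=\sum_{j\ne i}U_{ij}^2$. The last quantity is the variance of $u(a)$ under $\mathbb E_i$. From (9) and (10),

$$X\circ X+U\circ U-\tfrac43V\circ V\succeq\mathrm{diag}(1+u_i^2+\omega_i). \tag{11}$$

Expanding $X=U+2V$ entry by entry, one checks the identity

$$X^{\circ3}=U^{\circ3}+3\,V\circ\big(X\circ X+U\circ U-\tfrac43V\circ V\big). \tag{12}$$

Let $\Lambda$ have diagonal entries $\omega_i$ and off-diagonal entries $-U_{ij}^2$. It is a graph Laplacian, hence positive semidefinite, and

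$$U^{\circ3}-\mathrm{diag}\big(u_i^3-(1-u_i)\omega_i\big)=(I-U)\circ\Lambda\succeq0. \tag{13}$$

Moreover, $\mathbb E_ia=0$ gives

$$1-u_i\le\mathbb E_i|a|=2\,\mathbb E_i\max(a,0)\le2v_i .$$

Inserting (11) and (13) into (12), we obtain

$$X^{\circ3}\succeq\mathrm{diag}\big(u_i^3+3v_i(1+u_i^2)+v_i\omega_i\big).$$

Since $2v_i=m_i-u_i$, the $i$-th entry on the right equals $m_i^3(1-\gamma_i^3)+\rho_i$, where

$$\rho_i=\tfrac12\big(u_i-e^{-\theta_i}\big)^2\big(3m_i-2e^{-\theta_i}-u_i\big)+v_i\omega_i\ \ge0 .$$

Rescaling yields

$$H_3\succeq\mathrm{diag}(\rho_i/m_i^3)\succeq0. \tag{14}$$

Finally $H_{p+2}=H_p\circ H_2$, which proves Theorem 1 for all $p\ge2$. ∎

**Lemma.** *Fix $\lambda>0$. Let $c=c_\lambda$ if $\lambda>\lambda_c$, and $c=c_*$ otherwise. Suppose that $D_\lambda(G)=o(n)$ along a sequence with $n\to\infty$. Then $G$ is within trace-norm distance $o(n)$ of a pairing matrix with parameter $c$ and $2\ell=\#\{i:\gamma_i>c/2\}+o(n)$. For large $n$, each of its pairs has $G_{ij}<-c/2$.*

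*Proof.* By (2) and (14) we can discard $o(n)$ indices so that, uniformly over the remaining *good* ones, $\rho_i=o(1)$ and either $\gamma_i=o(1)$ or $\gamma_i=c+o(1)$.

We first show that, for good $i$, the law of $a$ under $\mathbb E_i$ approaches the symmetric law on $\pm\theta_i$. If $\gamma_i=o(1)$, this follows from $\mathbb E_ib(a)=m_i-1=o(1)$.

Otherwise $\rho_i=o(1)$ gives in turn $u_i=e^{-\theta_i}+o(1)$, $2v_i=\sinh\theta_i+o(1)$ and $\omega_i=o(1)$. Thus $|a|-\theta_i\to0$ in probability. Let $q$ be the probability that $a>0$. From

$$\cosh\theta_i=\mathbb E_ie^a\ge qe^{\theta_i}+(1-q)e^{-\theta_i}-o(1)$$

we get $q\le\frac12+o(1)$. The positive part of $a$ is uniformly integrable, because $\mathbb E_ie^a$ is bounded. So $\mathbb E_ia=0$ gives $q\theta_i\ge(1-q)\theta_i-o(1)$, and $q\to\frac12$.

Next we cut off the large eigenvalues. Fix $M>\exp(\operatorname{artanh}c)$, let $Y=\min(X,M)$ in the spectral sense, and put $G'_{ij}=Y_{ij}/\sqrt{m_im_j}$. Bounded convergence gives, for good $i$,

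$$Y_{ii}=m_i+o(1),\qquad\sum_{j\ne i}Y_{ij}^2=\sinh^2\theta_i+o(1). \tag{15}$$

Hence $G-G'\succeq0$ has trace $o(n)$, and its entries between good indices are $o(1)$. The entries of $G'$ are at most $1$ in modulus, and its rows have length at most $M$. Discarded indices therefore contribute $o(n)$ to sums of squares or cubes of its entries.

Let $\sum'$ run over ordered pairs of distinct good indices. From (15) and $2/(m_im_j)\le m_i^{-2}+m_j^{-2}$ we obtain the first of the inequalities

$${\sum}'(G'_{ij})^2\le\sum_i\gamma_i^2+o(n),\qquad{\sum}'(G'_{ij})^3\le-\sum_i\gamma_i^3+o(n). \tag{16}$$

The second holds because $(G')^{\circ3}\preceq G^{\circ3}$ by Schur's theorem, while $\sum_{i,j}(H_3)_{ij}=o(n)$ by (2).

For good pairs, the $2\times2$ minors of $H_2$ give

$$|G'_{ij}|\le\sqrt{\gamma_i\gamma_j}+o(1)\le c+o(1).$$

Since $\sum_i\gamma_i^3=c\sum_i\gamma_i^2+o(n)$, it follows from (16) that

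$${\sum}'(G'_{ij})^2\,|c+G'_{ij}|=o(n). \tag{17}$$

Join two good indices if $G'_{ij}<-0.9\,c$. Then $G_{ij}<-c/2$ for large $n$, and both $\gamma_i$ and $\gamma_j$ equal $c+o(1)$. Consequently $Y_{ij}^2$ exceeds half of the row sum in (15), so the joined pairs are disjoint. Let $G^0$ be their pairing matrix.

For all good $i\neq j$, the square $(G'_{ij}-G^0_{ij})^2$ is at most a constant times the summand in (17). Thus $G'-G^0$ has squared Frobenius norm $o(n)$, and the trace norm satisfies

$$\|G-G^0\|_1\le\mathrm{Tr}(G-G')+\sqrt n\,\|G'-G^0\|_F=o(n).$$

The two sums in (16) now equal $2\ell c^2+o(n)$ and $-2\ell c^3+o(n)$. This bounds $\ell$ from both sides, as claimed. ∎
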